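# Exact minimax regret for Pseudo-1d Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In pseudo-1d bandit convex optimization (PBCO), the loss at round $t$ is $f_t(w)=\ell_t(g_t(w))$, where the scalar prediction function $g_t$ is known and the convex loss $\ell_t$ is seen only at the prediction played. Saha et al. (2021) showed that the minimax regret is $\min(\sqrt{dT},T^{3/4})$ up to logarithmic factors, for Lipschitz losses and by switching between two algorithms. We determine it up to absolute constants. With unit parameters it is
$$\Theta\Big(\sqrt{dT\log(1+\sqrt T/d)}\Big)\qquad\text{for all } d \text{ and } T,$$
and the Lipschitz assumption is unnecessary. For linear predictions we prove more. On *every* set of contexts, the minimax regret is $\Theta(\sqrt{T\Gamma})$ whenever $\Gamma\ge1$, where $\Gamma$ is a fixed point of the information gain of the set. One algorithm attains all these rates without knowing the set, which answers an open question of Saha et al. It combines a sparse one-dimensional kernel with a regularizer built from Gaussian channels at many noise levels.

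## 1 Introduction

Many systems act through a single number, which a model with many parameters computes from the current context. Saha, Natarajan, Netrapalli and Jain (2021) formalized online learning in such systems as PBCO. At round $t$ the learner sees a function $g_t$, for example $g_t(w)=\langle x_t,w\rangle$. It picks $w_t$ in a $d$-dimensional ball and observes only $\ell_t(g_t(w_t))$. The goal is small regret against the best fixed parameter.

They proved a lower bound of order $\min(\sqrt{dT},T^{3/4})$. For the upper bound they ran kernelized exponential weights when $d$ is small and gradient descent when $d$ is large. With unit parameters their analysis gives $O(\min(\sqrt{dT}\log T,\,T^{3/4}))$ (see Remark 1), and both terms grow without bound with the Lipschitz constant. They asked whether a single algorithm can cover both regimes.

We ask a finer question: what is the exact regret on a given set of contexts? Our first result (Theorem 2 in Section 3) is a lower bound for every such set, in terms of a log-determinant. Our main result (Theorem 4 in Section 4) is an algorithm that matches it up to an absolute constant.

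It is useful to compare PBCO with contextual bandits. Exponential weights treats the parameters as an unstructured class of policies and never uses the convexity of $f_t$ in $w$. We show that no such analysis can reach the optimal rate (Theorem 3).

Our contributions are as follows.

1) **The exact rate, by one algorithm.** We determine the minimax regret of PBCO up to absolute constants in all its parameters, including for nonlinear $g_t$. For $d\le T^{0.49}$, the previous upper and lower bounds each improve by a factor $\sqrt{\log T}$.

2) **No Lipschitz assumption.** Bounded losses suffice. In particular, the regret is $O(T^{3/4})$ in every dimension, however steep the losses are.

3) **Optimality on every context set.** For linear $g_t$, the same algorithm is optimal on all context sets at once. The gain can be polynomial: on a high-dimensional ellipsoid with semi-axes $1/i$, the regret is $\Theta(T^{5/8})$, whereas the earlier bound gives $T^{3/4}$.

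The results are statistical. We do not claim that the algorithm runs in polynomial time, and its constant is large.

**Related Work.** For general bandit convex optimization, Flaxman et al. (2005) obtained $T^{3/4}$ regret for Lipschitz losses and $T^{5/6}$ for bounded ones. Bubeck et al. (2015) proved $\tilde O(\sqrt T)$ in one dimension. The best general bounds we know are $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026) and $\tilde\Omega(d^{4/3}\sqrt T)$ (Rajaraman and Han, 2026). For PBCO we know of no improvement on Saha et al. (2021).

Our estimator descends from the kernel of Bubeck et al. (2017), which Saha et al. moved to the prediction space. Information gain is standard in kernel bandits (Srinivas et al., 2010), a different problem for which Ma and Scarlett (2026) give a general lower bound. Du et al. (2021) introduced a related fixed point, and our greedy choice of contexts follows Huang et al. (2021). Our regularizer interpolates between entropy and the log-determinant of a covariance matrix, used by Christiano (2014). Its analysis borrows the link between information and estimation error (Guo et al., 2005) and soft thresholding (Donoho and Johnstone, 1994). Theorem 3 hides one good expert among many, as in lower bounds for bandits with expert advice (e.g. Ito, 2024).

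## 2 Problem Setup and Preliminaries

Let $\mathcal W=\mathcal B_d(W)$ be the Euclidean ball of radius $W$. Before play, an adversary fixes functions $g_t:\mathcal W\to\mathbb R$ and continuous losses $\ell_t:g_t(\mathcal W)\to[0,C]$. At round $t$ the learner sees $g_t$, plays $w_t\in\mathcal W$ and observes $f_t(w_t)$, where $f_t=\ell_t\circ g_t$. The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^Tf_t(w_t)-\min_{w\in\mathcal W}\sum_{t=1}^Tf_t(w).$$
We use the assumptions of Saha et al., but allow $L=\infty$.

**(A1) Convexity:** **(i)** $\ell_t$ is convex; **(ii)** $f_t$ is convex.

**(A2) Lipschitz losses:** $\ell_t$ is $L$-Lipschitz, with $L\in(0,\infty]$.

**(A3) Lipschitz predictions:** $g_t$ is $D$-Lipschitz.

*Linear PBCO on $\mathcal X\subseteq\mathcal B_d(D)$* is the case $g_t=\langle x_t,\cdot\rangle$ with $x_t\in\mathcal X$.

**Notation.** Implied constants are absolute unless stated otherwise. We write $y_\pm=\max(\pm y,0)$ and $\langle p,f\rangle=\int f\,dp$. The variables $Z,Z'$ are standard normal and independent of everything else. The KL divergence between two random variables is that between their laws. Put
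$$\rho=\min\Big(1,\frac{LDW}C\Big),\qquad z(x)=\min\Big(\frac{LW}C,\frac1{\|x\|}\Big)x,\qquad \Psi(u)=\min(u,\sqrt u),$$
with $z(0)=0$.

**Definition 1.** For $z_1,\dots,z_T\in\mathcal B_d(1)$, let
$$\Gamma(z_{1:T})=\inf\Big\{n>0:\ \log\det\Big(I+\frac1n\sum_tz_tz_t^\top\Big)\le n\Big\}.$$
Let $\Gamma_T(\mathcal X)$ be the supremum of $\Gamma(z(x_1),\dots,z(x_T))$ over $x_1,\dots,x_T\in\mathcal X$.

Unless all $z_t$ vanish, equality holds at $n=\Gamma$. Since $\log(1+\operatorname{tr}S)\le\log\det(I+S)\le\operatorname{tr}S$ for $S\succeq0$,
$$\Gamma^2\le\sum_t\|z_t\|^2\le\Gamma(e^\Gamma-1).\tag{1}$$

**Remark 1 (The earlier bounds).** Theorem 2 of Saha et al. (arXiv version) states a bound of order $\min\big(C\sqrt{dT\log(LDWT)},\ \sqrt{CLDW}\,T^{3/4}\big)$. Their Lemma 5 proves the first term with a further factor $\sqrt B$, where $B$ is of order $\log T$. Theorem 3 below shows that this factor cannot be dropped under the hypotheses of that lemma. Their lower bound uses a hypercube and Gaussian noise. Ours use the ball and losses in $[0,C]$.

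Detailed proofs are in Appendix A.

## 3 Lower bounds for PBCO

**Theorem 2 (Lower bound on every context set).** For every $\mathcal X$ and $T$, the worst-case regret of any algorithm for linear PBCO on $\mathcal X$ is at least
$$\frac{C}{6000}\sqrt T\;\Psi(\Gamma_T(\mathcal X)).$$

**Proof Sketch.** We split time into about $\Gamma$ phases and maintain an ellipsoid describing the part of the comparator that is still undecided. Each phase uses the context along which the ellipsoid is widest, and hides one fresh random sign. The ellipsoid then shrinks in that direction. The definition of $\Gamma$ keeps the width above $\sqrt{\Gamma/2T}$, so for $\Gamma\ge1$ each phase costs order $\sqrt{T/\Gamma}$. A direction can be reused at finer and finer scales, which produces the logarithm. See Appendix A.1.

The next result explains why an optimal algorithm must use the geometry of the parameter space.

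**Theorem 3 (Lower bound without convexity in $w$).** Let $C=L=D=W=1$, let $T$ exceed an absolute constant, and let $200\le d\le\sqrt T$. Every algorithm has regret $\Omega(\sqrt{dT}\log T)$ on some instance satisfying (A1)(i), (A2) and (A3).

**Proof Sketch.** We give the points of a packing independent heavy-tailed predictions, spread over about $\log T$ scales. Every scale adds equally to the regret, while the information gained per unit of regret is the same at all scales. See Appendix A.2.

## 4 An optimal algorithm for PBCO

Algorithm 1 runs follow-the-regularized-leader over probability measures on $\mathcal B_d(1)$. Its three ingredients are defined in Sections 4.1–4.3.

> **Algorithm 1: Multiscale PBCO.** For $t=1,\dots,T$:
>
> 1. Receive $g_t$ and form $z_t,\omega_t$ (Lemma 6). If $z_t=0$, play $\omega_t(0)$ and skip the remaining steps.
> 2. Let $n$ be the least element of $\{1,4,16,\dots\}$ with $n\ge\Gamma(z_{1:t})$. Start a new epoch whenever $n$ changes. The sums below run over the unskipped rounds of the current epoch.
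> 3. Set $\eta=2^{-11}\sqrt{n/T}$, $\ V_t=nI+\sum_{i\le t}z_iz_i^\top$ and $\epsilon_t=(z_t^\top V_t^{-1}z_t)^{1/2}$.
> 4. Let $p_t$ minimize $F_t(p)=\eta\sum_{i<t}\langle p,\hat f_i\rangle+\Phi_t(p)$ (Definition 9).
> 5. Form $m$, $(h_a)$ and $P$ (Definition 7). Draw $a\sim P$ and set $y_t=\frac{\|z_t\|}{\|z_t\|+2\epsilon_t}(m+a)$.
> 6. Play $w_t=\omega_t(y_t)$ and set $\hat f_t(w)=\frac{f_t(w_t)}{C\,P(a)}\,\mathbb E_Z\,h_a(\langle z_t,w\rangle-m+\epsilon_tZ)$.

By (1) we have $n\le4T$, so $\eta\le2^{-10}$.

**Theorem 4 (Regret bound for Algorithm 1).** Under (A1)–(A3), Algorithm 1 satisfies
$$\mathcal R_T=O\Big(C\sqrt T\;\Psi(\Gamma(z_{1:T}))\Big).$$
Here $\|z_t\|\le\rho$ always, and $z_t=z(x_t)$ when $g_t$ is linear.

*Proof.* By Lemma 6, $\mathcal R_T/C$ is at most the regret on the reduced losses $\psi_t$. If $\Gamma\le1$, this is at most $2\sum_t\|z_t\|=O(\Gamma\sqrt T)$, by Cauchy–Schwarz and (1). Otherwise, sum Lemma 12 over the epochs. They do not depend on the learner's draws, and their values of $n$ are distinct powers of $4$ bounded by $4\Gamma$. ∎

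**Corollary 5 (Minimax rates).** Algorithm 1 attains each of the following minimax regrets.

(a) For linear PBCO on any $\mathcal X$: $\ \Theta\big(C\sqrt T\,\Psi(\Gamma_T(\mathcal X))\big)$.

(b) For PBCO under (A1)–(A3):
$$\Theta\bigg(C\min\Big\{\rho T,\ \sqrt{dT\log\big(1+\rho\sqrt T/d\big)}\Big\}\bigg).$$

(c) For linear PBCO on $\{x:\sum_ii^{2\alpha}x_i^2\le1\}$ with $\alpha>0$, unit parameters and $d\ge\sqrt T$: $\ \Theta\big(T^{\frac12+\frac1{4\alpha+4}}\big)$, with constants depending on $\alpha$.

**Remark 2.** The rate in (b) is at most $C\sqrt\rho\,T^{3/4}$. This recovers the second term in Remark 1 when $LDW\le C$, and improves it by a factor $\sqrt{LDW/C}$ otherwise.

### 4.1 Reduction to linear predictions

Assumption (A1) is rigid. At levels where the learner cannot tell whether $\ell_t$ rises or falls, the level sets of $g_t$ must be parallel hyperplanes. This gives an exact reduction.

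**Lemma 6.** From $g_t$ and the known parameters one can determine a vector $z_t$ with $\|z_t\|\le\rho$ and a map $\omega_t:[-\|z_t\|,\|z_t\|]\to\mathcal W$ such that $\psi_t=f_t\circ\omega_t/C$ has the following properties.

1. It is convex, takes values in $[0,1]$, and $\sup\psi_t-\inf\psi_t\le2\|z_t\|$.
2. $\psi_t(\langle z_t,w\rangle)\le f_t(Ww)/C$ for all $w\in\mathcal B_d(1)$.

For linear $g_t$ we can, and do, take $z_t=z(x_t)$.

### 4.2 A sparse kernel

Fix a round and drop the index $t$. For $w\sim p_t$, set
$$m=\mathbb E\langle z,w\rangle,\qquad U=\langle z,w\rangle-m+\epsilon Z,\qquad s=\mathbb E|U|,\qquad r=s/8.$$
Jensen's inequality gives
$$s\ge\mathbb E|\langle z,w\rangle-m|,\qquad s\ge\epsilon\sqrt{2/\pi}.\tag{2}$$
The learner samples among three central points and those dyadic points that carry enough mass. Elsewhere it extrapolates linearly.

**Definition 7.** Let $h$ be the piecewise linear function with nodes $(2,0),(4,4),(8,0)$ that vanishes outside $[2,8]$. For a *grid point* $a=\pm2^ks$ of *level* $k\ge3$, let $h_a(y)=h(y/a)$ and $\mu_a=\mathbb Eh_a(U)$. Call $a$ *heavy* if
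$$\mu_a\ge\theta_k:=5^{-k}\exp(-2^{k+10}\eta),$$
and *light* otherwise. With $H$ the set of heavy points, define
$$h_{\pm r}(y)=\frac1r\Big(y_\pm-\sum_{a\in H,\ \pm a>0}|a|h_a(y)\Big),\qquad h_0=1-\sum_{a\in H\cup\{\pm r\}}h_a,$$
and $\mu_{\pm r}=\mathbb Eh_{\pm r}(U)$. The distribution $P$ gives mass $\mu_a/16$ to each $a\in H$, mass $(1+\mu_{\pm r})/16$ to $\pm r$, and the rest to $0$.

Write $\mathbb E_t$ for expectation over the draw at round $t$.

**Lemma 8 (Bias).** $P$ is a finitely supported distribution with $P(0),P(\pm r)\ge1/16$, and $|y_t|\le\|z_t\|$. For every $w\in\mathcal B_d(1)$,
$$\mathbb E_t\psi_t(y_t)-\psi_t(\langle z_t,w\rangle)\le\mathbb E_t\big[\langle p_t,\hat f_t\rangle-\hat f_t(w)\big]+4\epsilon_t.$$

### 4.3 A multiscale regularizer

With entropy as the regularizer, each heavy level could add a constant to the variance term. We build a regularizer that is $k^2$ times more curved at level $k$, at no extra cost in its range.

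**Definition 9.** For $A\succ0$, let $I_p(A)$ be the mutual information between $w\sim p$ and $w+A^{-1/2}\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of $w$. Define
$$G_{\lambda,V}(p)=\min_{A\succ0}\Big\{\lambda I_p(A/\lambda)+\tfrac12\operatorname{tr}(V^{-1}A)-\tfrac12\log\det A\Big\},$$
$$\Phi_t=-2G_{1/2,V_t}-\sum_{k\ge3}k^{-2}G_{k^4,V_t}.$$

**Lemma 10 (Range and curvature).** The minimizer $p_t$ exists. Within an epoch, $\Phi_t$ is nondecreasing in $t$, and $\Phi_t(p)-\Phi_{t'}(p')\le3n$ for all $t,t',p,p'$. Moreover, let $\tau_k=18k^6s$, and let $U'=\langle z,w'\rangle-m+\epsilon Z$ with $w'\sim p'$. Then
$$F_t(p')-F_t(p_t)\ge \mathrm{KL}(U'\|U)+\sum_{k\ge3}k^2\,\mathrm{KL}(U'+\tau_kZ'\,\|\,U+\tau_kZ').\tag{3}$$

The noise $\tau_k$ grows polynomially in $k$, while the width of $h_a$ grows exponentially. So the $k$-th term of (3) controls nearly all of $h_a$, and the variance becomes summable over levels.

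**Lemma 11 (Stability).** Let $S_t=\sup_{p'}\{\eta\langle p_t-p',\hat f_t\rangle-F_t(p')+F_t(p_t)\}$. Then $\mathbb E_tS_t=O(\eta^2)$.

**Lemma 12 (Regret in one epoch).** For every $w\in\mathcal B_d(1)$, an epoch with parameter $n$ satisfies $\mathbb E\sum_t[\psi_t(y_t)-\psi_t(\langle z_t,w\rangle)]=O(\sqrt{nT})$.

*Proof.* Skipped rounds contribute nothing. Number the others $1,\dots,M$ and set $\Phi_{M+1}=\Phi_M$. Since $F_{t+1}\ge F_t+\eta\langle\cdot,\hat f_t\rangle$,
$$\min F_{t+1}\ge\min F_t+\eta\langle p_t,\hat f_t\rangle-S_t.$$
Sum over $t$ and evaluate $F_{M+1}$ at the point mass at $w$. By Lemma 10,
$$\eta\sum_t\big[\langle p_t,\hat f_t\rangle-\hat f_t(w)\big]\le3n+\sum_tS_t.$$
With $V_0=nI$ we have $\epsilon_t^2=1-\det V_{t-1}/\det V_t$, so $\sum_t\epsilon_t^2\le\log\det(V_M/n)\le n$. Lemmas 8 and 11 now bound the regret by $3n/\eta+O(\eta T)+4\sqrt{nT}$. ∎

## 5 Conclusions and Future Work

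We determined the minimax regret of PBCO up to absolute constants, with one algorithm and without a Lipschitz assumption. For linear predictions we did so on every context set. The main remaining question is whether these rates are attainable in polynomial time. A second is to find an equally sharp characterization for parameter sets other than balls and their linear images.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

**Bounded noise.** Both lower bounds use random instances, and averaging then yields a fixed one. The losses have the form
$$C\big(\varepsilon_t+\varepsilon_t(1-\varepsilon_t)u_t(y)\big),\tag{4}$$
where the $\varepsilon_t$ are independent and uniform on $[0,1]$, and $u_t$ is convex with $|u_t|\le1/2$. These losses are convex and lie in $[0,C]$.

For a number $|u|\le 1/2$, the variable $\varepsilon+\varepsilon(1-\varepsilon)u$ has mean $\frac12+\frac u6$ and density $q_u(o)=((1+u)^2-4uo)^{-1/2}$ on $[0,1]$. We have $q_u\in[\frac23,2]$ and $|\partial_uq_u|=|1+u-2o|\,q_u^3\le12$. Bounding KL by $\chi^2$ gives
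$$\mathrm{KL}(q_u\|q_{u'})\le216(u-u')^2.\tag{5}$$

**Problem instance construction.** Fix vectors $z_t=z(x_t)$, $x_t\in\mathcal X$, with $\Gamma=\Gamma(z_{1:T})>0$. It suffices to prove the bound for this $\Gamma$. Rescale $\mathcal W$ to the unit ball and measure the prediction on context $x$ by $y=\langle z(x),w\rangle\in[-1,1]$. If $u_t$ is $1$-Lipschitz in $y$, then (4) satisfies (A2).

Let $N=\lceil\Gamma/6\rceil\le\max(1,\Gamma)\le T$ and $\Sigma_1=I/\Gamma$. For $j=1,\dots,N$, let $\zeta_j$ maximize $z^\top\Sigma_jz$ over $\{z_1,\dots,z_T\}$, with maximum $\sigma_j^2$. Set
$$b_j=\Sigma_j\zeta_j/\sigma_j,\qquad\Sigma_{j+1}=\Sigma_j-\tfrac{16}{17}b_jb_j^\top.$$
Then $\Sigma_{j+1}\succ0$, $\langle\zeta_j,b_j\rangle=\sigma_j$, and
$$\det\Sigma_{j+1}=\frac{\det\Sigma_j}{17},\qquad\zeta_j^\top\Sigma_{j+1}\zeta_j=\frac{\sigma_j^2}{17},\qquad\sum_{i\ge j}b_ib_i^\top\preceq\frac{17}{16}\Sigma_j.\tag{6}$$
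With $S=\sum_tz_tz_t^\top$, the inequality $\Sigma_1^{-1}\preceq\Sigma_j^{-1}$ gives
$$\Gamma=\log\det(I+\Sigma_1S)\le(j-1)\log17+\log\det(I+\Sigma_jS)\le\Gamma/2+T\sigma_j^2.$$
Hence $\sigma_j^2\ge\Gamma/(2T)$.

Draw independent uniform signs $\xi_j$ and put
$$\alpha=\tfrac12\min(1,\sqrt\Gamma),\qquad w^{(j)}=\alpha\sum_{i\le j}\xi_ib_i,\qquad\Delta=\frac{\Psi(\Gamma)}{250\sqrt T}.$$
By (6), $\|w^{(j)}\|^2\le17\alpha^2N/(16\Gamma)\le1$. Phase $j$ lasts $M=\lfloor T/N\rfloor$ rounds. It uses the context corresponding to $\zeta_j$ and the loss (4) with
$$u_t(y)=\frac{\Delta}{\alpha\sigma_j}\big|y-\langle\zeta_j,w^{(j)}\rangle\big|.$$
The slope is at most $\sqrt8/250<1/4$, so this is a valid instance. Leftover rounds have constant loss.

**The regret.** By (6), $\mathbb E|\langle\zeta_j,w^{(N)}-w^{(j)}\rangle|\le\alpha\sigma_j/4$. So the comparator $w^{(N)}$ has expected $u_t$-value at most $\Delta/4$.

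Now condition on $\xi_1,\dots,\xi_{j-1}$. The two values of $\xi_j$ give nonnegative functions $u^\pm$ with $|u^+-u^-|\le2\Delta\le u^++u^-$. By (5), the two laws of the history through phase $j$ have KL divergence at most $864M\Delta^2\le864\cdot6/250^2<1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Therefore $\mathbb Eu_t(y_t)\ge3\Delta/4$.

Since $NM\ge T/2$, the expected regret is at least $\frac C6\cdot\frac\Delta2\cdot\frac T2$, as claimed. ∎

### A.2 Proof of Theorem 3

**Problem instance construction.** Let $\delta=T^{-1/20}$, $K=\lfloor\log_8(1/\delta)\rfloor$ and $\Delta=\sqrt{d/T}\le T^{-1/4}$. Take a maximal $\delta$-separated set $w^1,\dots,w^N$ in the unit ball. Comparing volumes gives $N\ge T^{d/20}\ge T^{10}$.

Let $\mu$ give mass $8^{-k}$ to each of $\pm4^k$ for $1\le k\le K$. It gives the remaining mass, which is at least $5/7$, to $0$. Draw $X_{t,i}\sim\mu$ independently and define
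$$g_t(w)=\kappa\sum_iX_{t,i}\,\chi\big((w-w^i)/\delta\big),\qquad\kappa=\delta4^{-K-1}.$$
Here $\chi$ is a smooth bump supported in $\mathcal B_d(1/2)$, with $0\le\chi\le\chi(0)=1$ and $\|\nabla\chi\|\le4$. So $g_t$ is $1$-Lipschitz. Measure predictions by $y=g_t/\kappa\in[-4^K,4^K]$.

For $v$ in the support of $\mu$, define $u_v$ by $u_v(0)=0$ and
$$u_v'(y)=\begin{cases}-\Delta\operatorname{sgn}(v)\sqrt{|v|},&|y|<|v|,\\ \Delta\operatorname{sgn}(y)\sqrt{|y|},&|y|>|v|.\end{cases}$$
This function is convex and is minimized at $v$. Under $\mathbb P_i$, round $t$ uses the loss (4) with $u_{X_{t,i}}$. Under $\mathbb P_0$ it uses $u_0$. These losses are valid, because $|u_v|\le\Delta8^K\le1/2$ and the Lipschitz constant of $\ell_t$ is at most $\Delta8^K/\delta\le1$.

**Regret and information in one round.** Let
$$A(v,y)=u_v(y)-u_v(v),\qquad B(v,y)=(u_v(y)-u_0(y))^2.$$
Both lie in $[0,1]$. Let $\bar A(y),\bar B(y)$ be their averages over $v\sim\mu$. We have $u_v+u_{-v}\ge0$, $u_v(v)=-\Delta|v|^{3/2}$ and $u_0(y)=\frac23\Delta|y|^{3/2}$. Also $|u_v(y)-u_0(y)|\le2\Delta\sqrt{|v|}\min(|y|,|v|)$. Consequently
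$$\bar A(y)\ge2K\Delta+\tfrac{10}{21}\Delta|y|^{3/2},\qquad\bar B(y)\le8\Delta^2\sum_k\min(2^{-k}y^2,8^k)=O(\Delta^2|y|^{3/2}).$$
In particular $\bar B=O(\Delta\bar A)$.

**Change of measure.** Let $\Lambda_t^i$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ after $t$ rounds. Let $\tau_i$ be the first $t$ with $\Lambda^i_t\ge\sqrt N$, or $T$ if there is none. For a function $F(v,y)$ put
$$S(F)=\frac1N\sum_i\mathbb E_i\sum_{t\le\tau_i}F(X_{t,i},y_t)=\mathbb E_0\sum_{t,i}\pi_{t,i}F(X_{t,i},y_t),$$
where $\pi_{t,i}=\Lambda^i_{t-1}\mathbf 1\{t\le\tau_i\}/N$. These weights are independent of the round-$t$ variables $X_{t,\cdot}$. They satisfy $\pi_{t,i}\le N^{-1/2}$ and $\mathbb E_0\sum_i\pi_{t,i}\le1$. So for each $v$,
$$\mathbb E_0\Big|\sum_i\pi_{t,i}\big(\mathbf 1\{X_{t,i}=v\}-\mu(v)\big)\Big|\le\Big(\mathbb E_0\sum_i\pi_{t,i}^2\Big)^{1/2}\le N^{-1/4}.$$
It follows that $|S(F)-S(\bar F)|\le T(2K+1)N^{-1/4}\le1$ for $F=A,B$. Since $A\ge0$, the regret averaged over $i$ is at least $(S(\bar A)-1)/6$.

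**Case 1:** $\frac1N\sum_i\mathbb P_i(\tau_i<T)\le\frac12$. Then $S(\bar A)\ge K\Delta T=\Omega(\sqrt{dT}\log T)$.

**Case 2:** otherwise. We have $\mathbb E_i(\log\Lambda^i_{\tau_i})_-=\mathbb E_0[\Lambda^i_{\tau_i}(\log\Lambda^i_{\tau_i})_-]\le1$. So (5) and the chain rule give
$$216\,S(B)\ge\frac1N\sum_i\mathbb E_i\log\Lambda^i_{\tau_i}\ge\tfrac14\log N-1.$$
Hence $S(\bar A)=\Omega(\Delta^{-1}\log N)=\Omega(\sqrt{dT}\log T)$. ∎

### A.3 Proof of Lemma 6

For linear $g_t$, take $z=z(x_t)$ and $\omega(y)=Wyz/\|z\|^2$, with $\omega(0)=0$. Both properties are immediate.

In general, rescale to $W=1$ and drop $t$. Call $\ell$ *admissible* if it is continuous and convex on $g(\mathcal W)$ and $\ell\circ g$ is convex. Let $[a_\ell,b_\ell]$ be its set of minimizers, and put $\alpha=\inf_\ell b_\ell$ and $\beta=\sup_\ell a_\ell$. Every admissible loss is nonincreasing up to $\alpha$ and nondecreasing from $\beta$ on.

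If $\beta\le\alpha$, then $\alpha$ minimizes every admissible loss. Take $z=0$ and $\omega(0)\in g^{-1}(\alpha)$. Assume from now on that $\alpha<\beta$.

**Level sets are flat.** Fix $y\in(\alpha,\beta)$ and an admissible $\ell$ with $b_\ell<y$. The set $\{g\le y\}$ is convex. Otherwise some segment would have $g=y$ at both ends and $g>y$ at an inner point, contradicting the convexity of $\ell\circ g$. Symmetrically, $\{g\ge y\}$ is convex.

The sets $\{g<y\}$ and $\{g>y\}$ are increasing unions of such sets, so they are convex. Both have interior points. Separate them by a hyperplane with unit normal $e_y$ pointing toward the second. This hyperplane meets the interior of the ball, and by continuity $g=y$ on the resulting slice.

The convex set $\{g=y\}$ equals this slice. If it were larger it would have an interior point, and the convex function $\ell\circ g$ would be locally constant at a value above its minimum.

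**Level sets are parallel.** Fix $y_0\in(\alpha,\beta)$ and an admissible $\ell$ with $b_\ell<y_0$. Use coordinates $(u,x)$ centered at the center of the slice $\{g=y_0\}$, with $x$ along $e_{y_0}$. Take a cylinder $\|u\|\le\delta$, $|x|\le\delta$ inside the ball.

For $y$ near $y_0$, we have $g<y$ on its bottom face and $g>y$ on its top face. Parametrize such $y$ by $c=\ell(y)$. Within the cylinder, the level set is then the graph of
$$X(u,c)=\max\{x\in[-\delta,\delta]:\ell(g(u,x))\le c\}=\langle\kappa(c),u\rangle+x_0(c).$$
The first expression shows that $X$ is jointly concave. After mollifying in $c$, its Hessian is negative semidefinite with zero $uu$-block, so the mixed block vanishes. Hence $\kappa$ is constant. Thus $e_y$ is locally constant, and equals one vector $e$ on all of $(\alpha,\beta)$.

**The reduced loss.** Consider any slice of the ball orthogonal to $e$. If $g$ takes a value in $(\alpha,\beta)$ there, it is constant on the slice. Otherwise, by connectedness, $g\le\alpha$ throughout or $g\ge\beta$ throughout. In every case, a point of the slice where $g$ is closest to $[\alpha,\beta]$ minimizes $\ell\circ g$ on the slice for all admissible $\ell$.

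Set $z=\rho e$, and let $\omega(y)$ be such a point of the slice $\langle z,w\rangle=y$. Then
$$\psi(y)=\min\{f(w)/C:\ w\in\mathcal W,\ \langle z,w\rangle=y\}.$$
This function is convex and satisfies property 2. Its oscillation is at most $\min(1,2LDW/C)\le2\rho$. ∎

### A.4 Proof of Lemma 8

Let $R=\|z\|$ and $J=[-R-m,R-m]$. Define $\phi(y)=\psi\big(\frac R{R+2\epsilon}(m+y)\big)$ on $J+[-2\epsilon,2\epsilon]$. Drawing $a$ incurs the loss $\phi(a)$.

**Validity.** For a positive grid point $a$ and $y\in[4a,8a]$, we have $h_a(y)+h_{2a}(y)=4$ and $ah_a(y)+2ah_{2a}(y)=y$. Checking $|y|\le32s$ directly, we obtain, with sums over all grid points,
$$\sum_ah_a\le4,\qquad0\le y_\pm-\sum_{\pm a>0}|a|h_a(y)\le16s.\tag{7}$$
In particular $h_{\pm r}\ge0$. With sums over $H\cup\{0,\pm r\}$, the definitions give
$$\sum_ah_a(y)=1,\qquad\sum_aah_a(y)=y,\qquad\sum_a|a|h_a(y)=|y|.\tag{8}$$
Hence $\sum_{a\in H\cup\{\pm r\}}\mu_a\le s/r=8$ and $P(0)\ge6/16$.

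Suppose a grid point $a$ of level $k$ does not lie strictly between $0$ and $v$. Then $h_a(v+\epsilon Z)>0$ forces $\epsilon Z/a>1$. By (2), and since $k\ge3$,
$$\mathbb Eh_a(v+\epsilon Z)\le2e^{-4^k/\pi}\le\tfrac125^{-k}e^{-2^k}\le\theta_k/2.\tag{9}$$
So every heavy point lies in $J$, and $H$ is finite. Also $s/2=\mathbb EU_\pm\le R\mp m+\epsilon$, so $\pm r$ lie in the domain of $\phi$. This proves $|y_t|\le R$.

**Decomposition of the loss.** Let $\Lambda(y)=\phi(0)+\gamma y+\beta|y|$ interpolate $\phi$ at $0$ and $\pm r$. Let $Q=(\phi-\Lambda)\mathbf 1\{|y|\ge r\}$. By convexity, $\beta\ge0$ and $Q$ is nonnegative and convex. On $[-r,r]$ we also have $\phi(y)\ge\phi(0)+\gamma y-\beta|y|$. Therefore
$$\Lambda+Q\le\phi+2\beta r=\phi+\beta s/4.$$
By (8), $\tilde\phi:=\sum_a\phi(a)h_a=\Lambda+\sum_{a\in H}Q(a)h_a$. Writing $S=\sum_{a\in H}\mu_aQ(a)$ and using $\mathbb EU=0$,
$$\mathbb E_t\langle p_t,\hat f_t\rangle=\mathbb E\tilde\phi(U)=\phi(0)+\beta s+S,\qquad\mathbb E_t\psi(y_t)=\phi(0)+\frac{\beta(s+2r)+S}{16}.\tag{10}$$

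**The comparator.** Let $v=\langle z,w\rangle-m\in J$, so that $\mathbb E_t\hat f_t(w)=\mathbb E\tilde\phi(v+\epsilon Z)$. For any function $F$, write $\bar F=\frac12(F(v+2\epsilon)+F(v-2\epsilon))$. We bound three contributions.

First, $\mathbb E|v+\epsilon Z|\le\sqrt{v^2+\epsilon^2}\le\max(|v|,2\epsilon)+\epsilon/4$. With (2), this gives $\mathbb E\Lambda(v+\epsilon Z)\le\bar\Lambda+\beta s/2$.

Second, by (9), the heavy points not strictly between $0$ and $v$ contribute at most $S/2$.

Third, suppose some heavy points lie strictly between $0$ and $v$. By symmetry assume $v>8s$. For these points, convexity gives $Q(a)\le\frac{a-r}{v-r}Q(v)$. If $h_a(y)>0$ then $y>2a$, so $a-r\le a(1-2r/y)$. Thus (7) yields $\sum_a(a-r)h_a(y)\le(y-2r)_+$. Using $(x-b)_+\le x^2/(4b)$ and $\epsilon^2\le2s^2$,
$$\mathbb E(v+\epsilon Z-2r)_+\le v-2r+\frac{\epsilon^2}{4(v-2r)}\le v-r.$$
So these points contribute at most $Q(v)\le\bar Q$.

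Altogether $\mathbb E_t\hat f_t(w)\le\bar\phi+\frac34\beta s+\frac12S$. By (10),
$$\mathbb E_t\big[\langle p_t,\hat f_t\rangle-\hat f_t(w)\big]\ge\phi(0)+\tfrac14\beta s+\tfrac12S-\bar\phi\ge\mathbb E_t\psi(y_t)-\bar\phi.$$
Finally, put $\kappa=2\epsilon/(R+2\epsilon)$. Convexity and the oscillation bound of Lemma 6 give
$$\phi(v\pm2\epsilon)=\psi\big((1-\kappa)\langle z,w\rangle\pm\kappa R\big)\le\psi(\langle z,w\rangle)+2\kappa R\le\psi(\langle z,w\rangle)+4\epsilon.\qquad∎$$

### A.5 Proof of Lemma 10

We use two standard facts about Gaussian channels. The information between $X$ and $\sqrt\theta X+\xi$ is at most $\frac\theta2\mathbb E\|X-\mathbb EX\|^2$. And two Gaussian observations with independent noises carry the same information as one whose precision matrix is the sum of theirs.

**Range and existence.** Using $I_p\ge0$ for the lower bound and $A=nI$ for the upper bound,
$$\tfrac d2-\tfrac12\log\det V_t\ \le\ G_{\lambda,V_t}(p)\ \le\ \tfrac n2+\tfrac d2-\tfrac d2\log n.$$
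Since $\log\det(V_t/n)\le n$, all these values lie in one interval of length $n$. The weights in $\Phi_t$ sum to less than $3$, which gives the range bound. Monotonicity holds because $V_t^{-1}$ decreases.

The quantity $I_p(A)$ is the differential entropy of the output minus that of the noise. As $p$ lives on a ball, dominated convergence shows that it is continuous in $A$ and weakly continuous in $p$. The objective defining $G$ is coercive in $A$, so its minimum is attained. Also $G$ is upper semicontinuous in $p$, and the series defining $\Phi_t$ converges uniformly. So $F_t$ is lower semicontinuous on a weakly compact set, and $p_t$ exists.

**The optimal channel has little noise along $z$.** Let $X=\langle z,w\rangle-m$, and let $p$ be any measure with $\mathbb E_p|X|\le2s$. Let $A$ attain $G_{\lambda,V_t}(p)$. Put $\tilde w=w+\sqrt\lambda A^{-1/2}\xi$ and $\nu^2=\lambda z^\top A^{-1}z$. Then $\langle z,\tilde w\rangle-m$ has the form $X+\nu Z$.

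Replace $A$ by $A+\theta zz^\top$. By the chain rule and the two facts above, the objective rises by at most
$$\tfrac\theta2\,\mathbb E\operatorname{Var}(X\mid\tilde w)+\tfrac\theta2\epsilon^2-\tfrac12\log(1+\theta\nu^2/\lambda).$$
This must be nonnegative. Letting $\theta\downarrow0$ gives
$$\nu^2/\lambda\le\epsilon^2+\mathbb E\operatorname{Var}(X\mid X+\nu Z).\tag{11}$$
The last term is at most $\nu^2$. So $\lambda=1/2$ gives $\nu\le\epsilon$.

For $\lambda=k^4$, estimate $X$ by applying $y\mapsto\operatorname{sgn}(y)(|y|-b)_+$ to $X+\nu Z$, with $b=\sqrt\lambda\,\nu$. The error is at most
$$\min(|X|,2b)+(\nu|Z|-b)_+\le\sqrt{2b|X|}+\frac{\nu^2Z^2}{4b}.$$
Its mean square is at most $8\sqrt\lambda\,\nu s+3\nu^2/(8\lambda)$. Then (11) gives $\nu^2\le2\lambda\epsilon^2+16\lambda^{3/2}\nu s$. By (2), $\nu\le18\lambda^{3/2}s=\tau_k$.

**Curvature.** Let $p^\theta=(1-\theta)p_t+\theta p'$. By (2), $\mathbb E_{p^\theta}|X|\le2s$ for small $\theta>0$. Use the channel that is optimal for $p^\theta$, and denote output laws by tildes. For this channel,
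$$I_{p^\theta}=(1-\theta)I_{p_t}+\theta I_{p'}+(1-\theta)\mathrm{KL}(\tilde p_t\|\tilde p^\theta)+\theta\,\mathrm{KL}(\tilde p'\|\tilde p^\theta).$$
Therefore
$$G_{\lambda,V_t}(p^\theta)\ge(1-\theta)G_{\lambda,V_t}(p_t)+\theta G_{\lambda,V_t}(p')+\theta\lambda\,\mathrm{KL}(\tilde p'\|\tilde p^\theta).$$

Project the output on $z$. Then add Gaussian noise to bring the noise variance up to $\epsilon^2$ if $\lambda=1/2$, and up to $\epsilon^2+\tau_k^2$ if $\lambda=k^4$. The previous step shows that this is possible, and it can only decrease the divergence.

Sum with the weights of $\Phi_t$, use $F_t(p_t)\le F_t(p^\theta)$, and divide by $\theta$. This gives (3) with $U$ replaced by its analogue under $p^\theta$. Let $\theta\downarrow0$, using lower semicontinuity of KL and Fatou's lemma. ∎

### A.6 Proof of Lemma 11

Write $S_t(a)$ for the value of $S_t$ when $a$ is drawn. In that case
$$\eta\langle p_t-p',\hat f_t\rangle=\alpha\big(\mathbb Eh_a(U)-\mathbb Eh_a(U')\big),\qquad0\le\alpha\le\eta/P(a).$$
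The variational formula for KL, together with $\log x\le x-1$ and $e^{-x}-1+x\le\frac12x^2e^{x_-}$, gives for $\kappa>0$
$$\mathbb EF(Y)-\mathbb EF(Y')-\kappa\,\mathrm{KL}(Y'\|Y)\le\frac1{2\kappa}\mathbb E\big[F(Y)^2e^{F(Y)_-/\kappa}\big].\tag{12}$$

**Central points $a\in\{0,\pm r\}$.** Here $\alpha\le16\eta$. Writing $k(b)$ for the level of $b$, (7) gives
$$|h_a|\le133+\sum_{b\text{ light}}\frac{h_b}4\cdot32\cdot2^{k(b)},$$
and the weights $h_b/4$ sum to at most one. Note that $133+32\cdot2^k\le2^{k+6}$ for $k\ge3$. Apply (12) with the first term of (3), and then Jensen's inequality to $\varphi(x)=x^2e^x$ on $[0,\infty)$:
$$S_t(a)\le\varphi(16\cdot133\,\eta)+\sum_{b\text{ light}}\mu_b\,\varphi(2^{k(b)+10}\eta)\le O(\eta^2)+2\sum_k5^{-k}4^{k+10}\eta^2=O(\eta^2).$$

**Heavy points.** Let $a$ have level $k$, and put $\delta_k=\tau_k/|a|=18k^62^{-k}$. Since $h_a\ge0$ and $p_t$ minimizes $F_t$, we always have $P(a)S_t(a)\le\eta\mu_a$. We split the heavy points into three groups.

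*Case 1: $2^{k+10}\eta\ge1$.* By (8), $\mu_a\le2^{-k}$. These points contribute $O(\eta^2)$ in total.

*Case 2: $\mu_a\le32\eta\delta_k$.* These points contribute at most $64\eta^2\sum_k\delta_k=O(\eta^2)$.

*Case 3: all others.* Here $\mu_a\ge5^{-k}/e$ and $\alpha\le16\eta/\mu_a\le1/(2\delta_k)$. Split
$$h_a(y)=\mathbb Eh_a(y+\tau_kZ')+\varrho(y).$$
The function $h_a$ is $(2/|a|)$-Lipschitz, so $|\varrho|\le2\delta_k$ and $|\alpha\varrho|\le1$. It also vanishes on $[-2|a|,2|a|]$. Hence
$$\mathbb E\big(h_a(U)-h_a(U+\tau_kZ')\big)^2\le4\delta_k^2\,\mathbb E\Big[Z'^2\,\frac{|U|+\tau_k|Z'|}{2|a|}\Big]\le6\delta_k^3.$$
It follows that $\mathbb E\varrho(U)^2\le6\delta_k^3$ and, since $h_a\le4$, that $\mathbb Eh_a(U+\tau_kZ')^2\le8\mu_a+12\delta_k^3$.

Apply (12) to $\alpha h_a\ge0$ with the $k$-th term of (3), and to $\alpha\varrho$ with the first term. This gives $S_t(a)\le\alpha^2(4\mu_a/k^2+9\delta_k^3)$. Since $P(a)\alpha^2\le16\eta^2/\mu_a$,
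$$P(a)S_t(a)\le16\eta^2\big(4k^{-2}+9e\,5^k\delta_k^3\big).$$
This is summable over $k$, because $5^k\delta_k^3=18^3k^{18}(5/8)^k$. ∎

### A.7 Proof of Corollary 5

Part (a) combines Theorems 2 and 4.

**Part (b).** Let $b=\rho\sqrt T$ and $\gamma=d\log(1+b/d)$. We use the elementary bounds
$$(e^{u/2}-1)^2\le u(e^u-1)\le(e^u-1)^2\qquad(u\ge0),$$
with $u=\Gamma/d$.

If all $\|z_t\|\le\rho$, concavity of the logarithm gives $u(e^u-1)\le(b/d)^2$. Hence $\Gamma\le2\gamma$.

For the lower bound, take $\mathcal X=\mathcal B_d(D)$. If $d\le T$, let $z_t$ cycle through $\rho e_1,\dots,\rho e_d$. Then $u(e^u-1)\ge b^2/(2d^2)$, so $\Gamma\ge\gamma/2$. If $d>T$, use only $T$ coordinates to get $\Gamma\ge\frac T2\log(1+b/T)\ge b/4\ge\gamma/4$.

Finally, $\log(1+b)\le\gamma\le b$ implies $\Psi(\gamma)=\Theta(\min(b,\sqrt\gamma))$. Theorems 2 and 4 give the claim.

**Part (c).** Here $z(x)=x$. Let $k=\lceil T^{1/(2\alpha+2)}\rceil\le\min(d,T)$ and $S=\sum_tx_tx_t^\top$, so that $\sum_ii^{2\alpha}S_{ii}\le T$. Hadamard's inequality and the bound $\log(1+x)\le\log c+x/c$ for $c\ge1$ give
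$$\log\det(I+S/k)\le\sum_{i\le k}2\alpha\log\frac ki+\sum_i\Big(\frac ik\Big)^{2\alpha}\frac{S_{ii}}k\le(2\alpha+1)k.$$
Conversely, cycling through $k^{-\alpha}e_1,\dots,k^{-\alpha}e_k$ gives
$$\log\det(I+S/k)\ge k\log\Big(1+\frac T{2k^{2\alpha+2}}\Big).$$
So $\Gamma_T(\mathcal X)=\Theta(k)$, with constants depending on $\alpha$, and part (a) applies. ∎
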